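# Extreme elicitable risk measures: Tail constants, asymptotic variances and the choice of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a heavy-tailed loss with tail index $\gamma$, an extreme $L^p$-quantile is asymptotically a constant $C(\gamma)$ times the quantile of the same level. We find all the functions $C$ that arise in this way from monotone, positively homogeneous and elicitable risk measures of non-negative losses, an atom at zero being allowed. They are those for which $a\mapsto C(1/a)^a$ is the Mellin transform of a positive measure. No continuity is assumed, and the scoring function may depend arbitrarily on the level. Translation equivariance leaves only the constants of the $L^p$-quantiles, up to a relabelling of the level. The function $C$ also governs estimation. If it exists on an open interval containing $\gamma$ and $2\gamma$, and the data are independent with a regular density, then the plug-in estimator is asymptotically Gaussian at intermediate levels, with a variance that can be computed from $C$ alone. In this setting, and at equal sensitivity to $\gamma$, the variance is at least $2/e$ times that of the sample quantile, and the bound is attained. Among translation equivariant risk measures, the optimum is attained by an $L^p$-quantile with a unique $p\in(1,2)$. The choice $p=3/2$ is within 5% of the bound $2/e$ for all $\gamma\le1/2$.

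*Keywords:* asymptotic normality; efficiency; elicitability; extreme values; heavy tails; $L^p$-quantiles; Mellin transform

## 1. Introduction

A measure of tail risk should react to the size of large losses and be estimable from few of them. Its forecasts should also be comparable by means of a scoring function, a property called elicitability (Gneiting [13]). These requirements pull in different directions. The quantile $q_\tau$ exists for all distributions, but ignores the size of the losses beyond it. Expectiles are the only elicitable law-invariant coherent risk measures (Ziegel [22]), but their Gaussian limit theory needs a tail index $\gamma<1/2$ (Daouia *et al.* [8]).

As a compromise, Daouia, Girard and Stupfler [9] proposed the $L^p$-quantiles $q_\tau(p)$ with $1<p<2$, which solve
$$\tau\,\mathbb E(X-q)_+^{p-1}=(1-\tau)\,\mathbb E(q-X)_+^{p-1}.\tag{1}$$
They proved that $q_\tau(p)/q_\tau\to C(\gamma;p)$ as $\tau\uparrow1$ when $\gamma<1/(p-1)$. When $\gamma<1/[2(p-1)]$, they proved the asymptotic normality of intermediate sample $L^p$-quantiles, with variance $\gamma^2V(\gamma;p)$ for independent data. Writing $a=1/\gamma$ and $\alpha=p-1$, as we do throughout, these constants are given by
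$$C(\gamma;p)^a=\frac{\Gamma(\alpha+1)\Gamma(a-\alpha)}{\Gamma(a)},\qquad V(\gamma;p)=\frac{\Gamma(2\alpha+1)\Gamma(a-2\alpha)}{\Gamma(\alpha+1)\Gamma(a-\alpha)}.\tag{2}$$
They noticed that $V(\gamma;p)$ can be smaller than 1, and they studied the choice of $p$ numerically.

Three questions remain behind this proposal. Which other tail behaviors can an elicitable risk measure have? Could one of them be estimated much more accurately? If not, which $p$ is best? Our goal is to answer these questions for monotone, positively homogeneous risk measures of non-negative heavy-tailed losses.

Earlier work follows two lines. The first computes the tail behavior of a given risk measure. Besides [8,9], see Tang and Yang [17] for Haezendonck–Goovaerts measures, El Methni and Stupfler [11] for distortions, and Mao *et al.* [16] for generalized shortfalls. The second characterizes elicitability at a fixed level; see Weber [20], Bellini and Bignozzi [4], Kou and Peng [14] and Fissler *et al.* [12]. Closest to our setting are Aygün, Bellini and Laeven [2,3]. They show that normalized, monotone, homogeneous and elicitable risk measures of bounded losses are Orlicz premia, under additional convexity or continuity assumptions. Our first lemma is a representation of this kind without those assumptions, and it uses the idea of separating convex sets of distributions from [20]. Our main results describe all the limits of such representations as the level tends to 1.

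The paper is organized as follows. Section 2 classifies the tail constants. Section 3 derives the limit distribution of the plug-in estimator from the tail constant. Section 4 applies the classification to risk measures that are not elicitable. Section 5 finds the optimal risk measures and the optimal $p$. Proofs are collected in the Appendix.

## 2. Extremal population risk measures

Write $\overline F=1-F$ and $\varepsilon=1-\tau$. We use the usual heavy-tail condition:

$\mathcal C_1(\gamma)$: $\overline F(tx)/\overline F(t)\to x^{-1/\gamma}$ as $t\to\infty$, for all $x>0$.

Fix a non-empty open interval $I\subset(0,\infty)$ of tail indices, and let $A=\{1/\gamma:\gamma\in I\}$. Let $\mathcal F$ be the class of distributions on $[0,\infty)$ with $F(0)\le1/2$ and a finite moment of some order in $A$. This class is stable under mixtures and changes of scale. It contains distributions with an atom at zero, and our proofs use them.

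A family of maps $R_\tau:\mathcal F\to(0,\infty)$, indexed by $\tau$ close to 1, is **admissible** if each $R_\tau$ has the following properties, where $R_\tau(X)$ stands for $R_\tau(F_X)$:

- *Monotonicity:* $\overline F_1\le\overline F_2$ implies $R_\tau(F_1)\le R_\tau(F_2)$.
- *Positive homogeneity:* $R_\tau(cX)=cR_\tau(X)$ for $c>0$.
- *Convex level sets:* if $R_\tau(F_1)=R_\tau(F_2)=r$, then $R_\tau=r$ on every mixture of $F_1$ and $F_2$.

The map $R_\tau$ is *elicitable* if there is a function $S_\tau$ such that $R_\tau(F)$ is the unique minimizer of $r\mapsto\mathbb E_FS_\tau(r,X)$ for every $F\in\mathcal F$. Elicitability implies convex level sets, by linearity of the expectation. No relation between different levels is assumed.

We say that a family has **tail constant** $C:I\to(0,\infty)$ if
$$\lim_{\tau\uparrow1}\frac{R_\tau(F)}{q_\tau(F)}=C(\gamma)\tag{3}$$
for every $\gamma\in I$ and every $F\in\mathcal F$ satisfying $\mathcal C_1(\gamma)$. We then set
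$$M(a)=C(1/a)^a,\qquad a\in A.$$
Thus $R_\tau$ is equivalent to the quantile with tail probability $\varepsilon/M(a)$. For Expected Shortfall, $M$ is the limit of the probability equivalent level of Li and Wang [15].

**Theorem 1.** *For a function $C:I\to(0,\infty)$, the following are equivalent:*

(a) *$C$ is the tail constant of an admissible family;*

(b) *$C$ is the tail constant of an admissible family of elicitable risk measures;*

(c) *there is a positive measure $\mu$ on $(0,\infty)$, necessarily unique, such that*
$$M(a)=\int x^{-a}\,\mu(dx)\qquad\text{for all }a\in A.\tag{4}$$

*Moreover, an admissible family has tail constant $C$ as soon as (3) holds for the Pareto distributions*
$$\overline F(x)=\theta\min(1,x^{-a}),\qquad x\ge0,\quad a\in A,\quad\theta\in\{1/2,1\}.\tag{5}$$

In particular, the tail constant of an admissible family is analytic, and (4) extends $M$ to the strip $\{z:\operatorname{Re}z\in A\}$. We call $\psi(x)=\mu((0,x))$ the *profile* of the family.

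The $L^p$-quantiles are admissible when $0\le\alpha\le\inf A$. Their tail constant on the distributions (5) follows at once from (1), and is given by (2). Their profile is $(x-1)_+^\alpha$, read as $\mathbb 1_{\{x>1\}}$ for the ordinary quantile $p=1$. One more axiom singles them out.

**Theorem 2.** *Assume that:*

- *$(R_\tau)$ is admissible and has tail constant $C$;*
- *$R_\tau(X+c)=R_\tau(X)+c$ for all $c>0$, all $\tau$ and all $X$ with distribution in $\mathcal F$.*

*Then there are $\lambda>0$ and $p\in[1,1+\inf A]$ such that $C(\gamma)=\lambda^\gamma C(\gamma;p)$ on $I$. Equivalently, $R_\tau(F)\sim q_{1-\varepsilon/\lambda}(p)$ for every $F\in\mathcal F$ satisfying $\mathcal C_1(\gamma)$ with $\gamma\in I$.*

This is a converse to Corollary 1 of [9]. For generalized quantiles defined by a given loss function, the fact that homogeneity forces a power loss is due to Bellini *et al.* [5].

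## 3. Estimation at intermediate levels

Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$, whose common distribution is $F$. We need a smoothness condition, and we allow the dependence framework of [9]:

$\mathcal H(\gamma)$: $F$ is carried by $[0,\infty)$, $F(0)<1/2$, and $F$ has a density $f$ on $(0,\infty)$ such that $xf(x)$ is bounded and $xf(x)/\overline F(x)\to1/\gamma$ as $x\to\infty$.

$\mathcal S(\phi)$: $(X_i)$ is strictly stationary and $\phi$-mixing with $\sum_j\sqrt{\phi(j)}<\infty$, and every pair $(X_1,X_j)$ is positive quadrant dependent.

Condition $\mathcal H(\gamma)$ implies $\mathcal C_1(\gamma)$. Under both conditions, $F_n\in\mathcal F$ with probability tending to 1.

**Theorem 3.** *Assume that:*

- *$(R_\tau)$ is admissible and has a tail constant on $I$;*
- *$\gamma\in I$ and $2\gamma\in I$;*
- *conditions $\mathcal H(\gamma)$ and $\mathcal S(\phi)$ hold;*
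- *$\tau_n\uparrow1$ and $n(1-\tau_n)\to\infty$.*

*Then there is a bounded sequence $\sigma_n\ge1$, with $\sigma_n=1$ for independent data, such that*
$$\frac{\sqrt{n(1-\tau_n)}}{\sigma_n}\left(\frac{R_{\tau_n}(F_n)}{R_{\tau_n}(F)}-1\right)\xrightarrow{d}\mathcal N\big(0,\gamma^2V(\gamma)\big),$$
*where*
$$V(\gamma)=\frac a{M(a)}\int_0^\infty\frac{\psi(x)^2}{x^{a+1}}\,dx=\frac a{2\pi M(a)}\int_{-\infty}^{\infty}\frac{|M(a/2+i\omega)|^2}{a^2/4+\omega^2}\,d\omega.\tag{6}$$

The theorem assumes no differentiability of the risk measure and no rate in (3). For $L^p$-quantiles, (6) returns $V(\gamma;p)$, so the second formula in (2) is a consequence of the first. The restriction $\gamma<1/[2(p-1)]$ becomes an instance of the general requirement that the tail constant exist around $2\gamma$.

Taking $M=1$ gives $V=1$. Under the conditions of the theorem, an admissible family equivalent to the quantile therefore cannot improve on its asymptotic variance, however its scoring function is tuned to the level.

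## 4. Recovering other risk measures from elicitable ones

Call a family *asymptotically elicitable on $I$* if it has the same tail constant on $I$ as an admissible elicitable family. This is a first-order property at each fixed distribution, and Theorem 1 gives an exact criterion for it.

The extreme distortion risk measures of [11] are $D_\tau=\mathbb E\,q_{1-\varepsilon S}$, where $S$ is a random variable in $(0,1]$. Let $\gamma_0=\sup\{\gamma:\mathbb ES^{-\gamma}<\infty\}$, assumed positive. By Potter's bounds, their tail constant on $(0,\gamma_0)$ is $\mathbb ES^{-\gamma}$.

The Haezendonck–Goovaerts measure of order $\kappa\ge1$ is $\inf_x\{x+[\mathbb E(X-x)_+^\kappa/\varepsilon]^{1/\kappa}\}$. By [17], it has a tail constant on $(0,1/\kappa)$, with
$$M(a)=\kappa^{1-\kappa}\,a^a(a-\kappa)^{\kappa-a}\,\Gamma(\kappa)\Gamma(a-\kappa)/\Gamma(a).\tag{7}$$

**Corollary 1.**

(i) *If $-\log S$ is infinitely divisible, then $(D_\tau)$ is asymptotically elicitable on $(0,\gamma_0)$.*

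(ii) *The Haezendonck–Goovaerts measure of order $\kappa$ is asymptotically elicitable on $(0,1/\kappa)$.*

(iii) *If $\mathbb ES^{-z}=0$ for some complex $z$ with $\operatorname{Re}(1/z)>1/\gamma_0$, then $(D_\tau)$ is not asymptotically elicitable on any open subinterval of $(0,\gamma_0)$.*

Part (i) covers the proportional hazards distortions and the dual power distortions of integer order, since $-\log S$ is then a sum of independent exponential variables. Expected Shortfall is one of these. For it, (4) also follows from complete monotonicity results of Alzer and Berg [1].

Part (iii) excludes Range Value at Risk, where $S$ is uniform on $[s_0,1]$ with $0<s_0<1$: take $z=1+2\pi i/\log s_0$. It also excludes some coherent measures. For instance, average the Expected Shortfalls with tail probabilities $\varepsilon$ and $e^{-8}\varepsilon$, with weights in the ratio $e^4:1$. The tail constant is proportional to $(e^4+e^{8\gamma})/(1-\gamma)$. It vanishes at $z=1/2+i\pi/8$, and $\operatorname{Re}(1/z)>1$.

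## 5. Optimal risk measures and the choice of $p$

The number $V(\gamma)$ cannot by itself rank risk measures. Relabelling the level, by replacing $\varepsilon$ with $\varepsilon/\lambda$, multiplies both $M$ and $V$ by $\lambda$. A fair comparison must match the risk measures in how strongly they react to the tail.

Under a tail index $\gamma'$, the ratio $R_\tau/q_{1-\varepsilon/\lambda}$ tends to $C(\gamma')\lambda^{-\gamma'}$. This limit is stationary at $\gamma'=\gamma$ exactly when $\log\lambda=C'(\gamma)/C(\gamma)$. There is thus one quantile with the same sensitivity to the tail index as $R_\tau$. For independent data, its sample version has relative variance $\gamma^2\lambda/(n\varepsilon)$ to first order. The variance of $R_\tau(F_n)$ relative to this benchmark is
$$W(\gamma)=V(\gamma)\exp\{-C'(\gamma)/C(\gamma)\}.$$
It is unchanged when the level is relabelled or $R_\tau$ is multiplied by a constant. For $L^p$-quantiles, with $\Psi$ the digamma function, (2) gives
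$$W(\gamma;p)=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)^2}\,\frac{\Gamma(a)\Gamma(a-2\alpha)}{\Gamma(a-\alpha)^2}\,e^{-a[\Psi(a)-\Psi(a-\alpha)]},\qquad0\le\alpha<a/2.\tag{8}$$

**Theorem 4.** *Fix $\gamma>0$. Consider all admissible families having a tail constant on some open interval that contains $\gamma$ and $2\gamma$.*

(i) *Each of them satisfies $W(\gamma)\ge2/e$. Equality holds if and only if $\psi(x)=\lambda\log_+(x/x_0)$ for some $\lambda,x_0>0$. In particular, the solution $r$ of $\mathbb E\log_+(X/r)=1-\tau$ attains the bound for all $\gamma>0$ simultaneously.*

(ii) *Among the families that are translation equivariant as in Theorem 2, the minimum of $W(\gamma)$ is attained exactly by those with tail constant $\gamma'\mapsto\lambda^{\gamma'}C(\gamma';p^*)$, $\lambda>0$. Here $p^*-1$ is the unique root $\alpha\in(0,a/2)$ of*
$$2\big[\Psi(2\alpha+1)-\Psi(\alpha+1)+\Psi(a-\alpha)-\Psi(a-2\alpha)\big]=a\Psi'(a-\alpha).\tag{9}$$
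*It satisfies $1<p^*<2$.*

(iii) *We have*
$$W(\gamma;3/2)\le\frac4{\pi\sqrt e}<1.05\cdot\frac2e\qquad\text{if }\gamma\le1/2,$$
$$W\Big(\gamma;1+\frac1{4\gamma}\Big)\le\frac98e^{-1/3}<1.1\cdot\frac2e\qquad\text{if }\gamma\ge1/2.$$

For this criterion, the theorem confirms the compromise advocated in [9]. Neither quantiles nor expectiles are optimal for any $\gamma>0$. A suitable $L^p$-quantile saves at least 19% of the variance of the matched sample quantile, and no family in the theorem saves as much as 27%. The value $p=3/2$ lies in the range $(1.2,1.6)$ suggested by the intermediate-level simulations of [9].

Giving up elicitability does not improve the constant $2/e$, at least at the Pareto distribution $P_\gamma$ with survival function $\min(1,x^{-1/\gamma})$. Consider a single risk measure $R$ and independent data. Call an estimator $\widehat R_n$ *regular with variance $\sigma^2$* if
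$$\sqrt n\,\log\big(\widehat R_n/R(F_{h/\sqrt n})\big)\xrightarrow{d}\mathcal N(0,\sigma^2)\quad\text{under }F_{h/\sqrt n},$$
for every $h\ge0$ and every path $(F_\theta)$ in $\mathcal F$ that is differentiable in quadratic mean at $F_0=P_\gamma$.

**Proposition 1.** *Let $R:\mathcal F\to(0,\infty)$ be monotone and positively homogeneous, and let $\gamma\in I$. Assume that $s=\frac d{d\gamma}\log R(P_\gamma)$ exists and that $s\ge1$. Then every regular estimator satisfies*
$$\sigma^2\ge\gamma^2(2e^{s-1}-1).$$

The sample quantile with the same sensitivity $s$ has variance $\gamma^2(e^s-1)$. The ratio of the bound to this variance tends to $2/e$ as $s\to\infty$.

## Appendix: Proofs

The letter $K$ denotes a finite constant that may change from line to line.

### A.1. Preliminary lemmas

Fix $b<b'$ in $A$, and put $x_\tau=\varepsilon^{1/b'}$. Given a measure $\mu_\tau$ on $[0,\infty)$, write
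$$\psi_\tau(x)=\mu_\tau([0,x)),\qquad G_\tau(r)=\mathbb E_F\,\psi_\tau(X/r)=\int\overline F(rx)\,\mu_\tau(dx).$$
A tilde denotes the same objects for the restriction $\widetilde\mu_\tau$ of $\mu_\tau$ to $(x_\tau,\infty)$.

**Lemma 1.** *If $(R_\tau)$ is admissible, there are measures $\mu_\tau$ on $[0,\infty)$, integrating $\min(1,x^{-b})$, such that*
$$R_\tau(F)<r\ \Rightarrow\ G_\tau(r)\le\varepsilon,\qquad R_\tau(F)>r\ \Rightarrow\ G_\tau(r)\ge\varepsilon\tag{10}$$
*for all $r>0$ and all $F\in\mathcal F$ with $\overline F(x)=o(x^{-b})$.*

*Proof.* Write $R=R_\tau$. Given two distributions, rescale upwards the one with the smaller value of $R$ until the two values agree. Convexity of the level sets and monotonicity then show that $R$, at any mixture of the original distributions, is at most the larger value. Similarly, it is at least the smaller one. Hence $\{R<1\}$ and $\{R>1\}$ are convex.

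Let $w(x)=\min(1,x^{-b})$. Let $\mathcal V$ be the space of functions $g$ on $[0,\infty)$ such that $g/w$ extends continuously to $[0,\infty]$, with norm $\sup|g/w|$. Let $\mathcal D_-$ and $\mathcal D_+$ be the sets of survival functions $\overline F\in\mathcal V$, $F\in\mathcal F$, with $R(F)<1$ and $R(F)>1$ respectively. They are convex, and non-empty by homogeneity.

By monotonicity, $\mathcal D_+-\mathcal D_-$ does not meet the open convex cone $\{g:g/w<0\text{ on }[0,\infty]\}$. The Hahn–Banach theorem gives a non-zero positive linear functional $\Lambda$ on $\mathcal V$ with
$$c:=\sup_{\mathcal D_-}\Lambda\le\inf_{\mathcal D_+}\Lambda.$$
For large $t$, the function $w(t\,\cdot)$ belongs to $\mathcal D_-$ and dominates $t^{-b}w$. Since $\Lambda(w)>0$, we get $c>0$, and we normalize $\Lambda$ so that $c=\varepsilon$. By the Riesz representation theorem, $\Lambda(g)=\int g\,d\mu_\tau$ whenever $g/w$ vanishes at infinity, for a measure $\mu_\tau$ integrating $w$.

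By homogeneity it suffices to prove (10) for $r=1$. Let $Z$ be uniform on $[1,1+\delta]$ and independent of $X$. The survival functions of $XZ$ and $X/Z$ are continuous on $[0,\infty)$ and are $o(x^{-b})$. If $R(X)<1$, then $R(XZ)\le(1+\delta)R(X)<1$ for small $\delta$, and so
$$G_\tau(1)\le\Lambda(\overline F_{XZ})\le\varepsilon.$$
If $R(X)>1$, use $X/Z$ in the same way. ∎

**Lemma 2.** *If in addition (3) holds for the distributions (5), then as $\tau\uparrow1$,*
$$\mu_\tau([0,x_\tau])=o(\varepsilon),\qquad\int x^{-a}\,\widetilde\mu_\tau(dx)\to M(a)\quad\text{for all }a\in(b,b').\tag{11}$$

*Proof.* Let $a\in A$ with $a>b$, write $M=M(a)$, and define the non-decreasing function
$$J(z)=\int\min(z/\varepsilon,x^{-a})\,\mu_\tau(dx).$$
For the distribution (5) we have $q_\tau=(\theta/\varepsilon)^{1/a}$, and therefore
$$G_\tau(m^{1/a}q_\tau)=\varepsilon J(\theta m)/m\qquad(m>0).$$
By (3) and (10), eventually $J(m)\le m$ if $m>M$, and $J(m/2)\ge m$ if $m<M$. Letting $m\to M$ shows that $J(M/2)$ and $J(M)$ both converge to $M$. Consequently
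$$\frac M{2\varepsilon}\,\mu_\tau\big([0,(\varepsilon/M)^{1/a}]\big)\le J(M)-J(M/2)\to0.$$
Applying this with some $a>b'$ gives the first assertion.

Now let $a\in(b,b')$. The contribution of $[0,x_\tau]$ to $J(M)$ tends to zero. On $(x_\tau,\infty)$ we have $x^{-a}\le\varepsilon^{-a/b'}\le M/\varepsilon$ eventually. The second assertion thus follows from $J(M)\to M$. ∎

**Lemma 3.** *Suppose that (10) and (11) hold. Then (3) holds for every $F\in\mathcal F$ satisfying $\mathcal C_1(1/a)$ with $a\in(b,b')$.*

*Proof.* Let $r=yq_\tau$ with $y>0$ fixed. Since $q_\tau=\varepsilon^{-1/a+o(1)}$, we have $rx_\tau\to\infty$. Choose $\eta>0$ with $a\pm\eta\in(b,b')$. By Proposition B.1.10 in [10], uniformly in $x>x_\tau$,
$$\overline F(rx)/\overline F(r)=x^{-a}+o(1)\,(x^{-a-\eta}+x^{-a+\eta}).$$
As $\overline F(r)\sim\varepsilon y^{-a}$, (11) gives $G_\tau(r)/\varepsilon\to y^{-a}M(a)$. By (10), eventually $R_\tau(F)\le r$ if $y>M(a)^{1/a}$, and $R_\tau(F)\ge r$ if $y<M(a)^{1/a}$. ∎

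### A.2. Proof of Theorem 1

The last assertion follows from Lemmas 1–3, since $b$ and $b'$ are arbitrary. Clearly (b) implies (a).

Assume (a), and fix $a_0\in(b,b')$. Normalize $x^{-a_0}\widetilde\mu_\tau(dx)$ to a probability measure. By (11), the moment generating function of $\log x$ under this measure has a finite limit on an open interval containing 0. By Curtiss' continuity theorem [7], these measures converge weakly on $(0,\infty)$. By uniform integrability, the limit has the limiting moment generating function on that whole interval.

Undoing the weighting gives a measure $\mu$ satisfying (4) on $(b,b')$. A measure is determined by its Mellin transform on an open interval. Hence $\mu$ does not change when $(b,b')$ is enlarged, and (c) follows. The weak convergence and (11) also give
$$\widetilde\psi_\tau(x)\to\psi(x)\quad\text{and}\quad\psi_\tau(x)\to\psi(x)\qquad\text{at continuity points of }\psi.\tag{12}$$

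Finally assume (c), and set
$$\mu_\tau(dx)=\mu(dx)+\varepsilon\,e^{-1/x}\,dx/x.$$
Its Mellin transform is $M(a)+\varepsilon\Gamma(a)$, and $\psi_\tau$ is strictly increasing and unbounded. For $F\in\mathcal F$, Markov's inequality gives $\overline F(x)\le Kx^{-a}$ for some $a\in A$. So $G_\tau$ is finite and strictly decreasing, with limits $\infty$ at 0 and 0 at infinity. Define the Orlicz-type functional and its score (compare [2]) by
$$R_\tau(F)=\inf\{r>0:G_\tau(r)\le\varepsilon\},\qquad S_\tau(r,x)=\int_1^r\big(\varepsilon-\psi_\tau(x/u)\big)\frac{du}u.$$
The map $R_\tau$ is positive, monotone and homogeneous, and satisfies (10). It is the unique minimizer of $\mathbb ES_\tau(r,X)=\int_1^r(\varepsilon-G_\tau(u))\,du/u$.

For $b''\in A$ with $b''>b'$, we have $\mu_\tau([0,x_\tau])\le Kx_\tau^{b''}=o(\varepsilon)$. The second part of (11) follows by monotone convergence. Lemma 3 now gives (b). ∎

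### A.3. Proof of Theorem 2

Fix $\tau$ close to 1. Homogeneity and translation equivariance give $R_\tau(c)=c$ for constants $c>0$. Set
$$g(u)=\psi_\tau(1+u)-\varepsilon\quad(u>0),\qquad\ell(v)=\varepsilon-\psi_\tau(1-v)\quad(0<v<1).$$
These functions are non-decreasing, and they are non-negative by (10) applied to constants. By (11) and (12), $\ell(v)>0$ for $v$ near 1 and $g(u)>0$ for large $u$.

Let $B_t$ be a Bernoulli variable with mean $t\in(0,1)$. The function $\rho(t)=R_\tau(1+B_t)-1$ is non-decreasing, and
$$R_\tau\big(1-v+(u+v)B_t\big)-1=(u+v)\Big(\rho(t)-\frac v{u+v}\Big).$$
Outside a countable set $N$ of ratios $v/u$, the function $\rho$ takes the value $v/(u+v)$ at most once. There is then $t^*\in[0,1]$, depending only on $v/u$, such that the displayed quantity is negative for $t<t^*$ and positive for $t>t^*$. By (10), $tg(u)-(1-t)\ell(v)$ is non-positive for $t<t^*$ and non-negative for $t>t^*$. It therefore vanishes at $t^*$; for $t^*\in\{0,1\}$ this uses $g,\ell\ge0$. The same applies to $(hu,hv)$, so
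$$t^*g(hu)=(1-t^*)\ell(hv),\qquad0<h\le1.\tag{13}$$

Fix $v$ with $\ell(v)>0$, and let $u_0=\inf\{g>0\}$ and $v_0=\inf\{\ell>0\}$. For large $u$ with $v/u\notin N$, taking $h=1$ in (13) gives $0<t^*<1$. Then $g(hu)$ and $\ell(hv)$ vanish for the same $h$, so that $u_0/u=v_0/v$. As $u$ can vary, $u_0=v_0=0$.

Thus $g>0$ everywhere, and (13) gives
$$g(hu)/g(u)=\ell(hv)/\ell(v)$$
whenever $v/u\notin N$. Left-continuity of $g$ extends this to all $u>0$. The right-hand side is therefore a multiplicative, non-decreasing function of $h$, so it equals $h^{\alpha_\tau}$ for some $\alpha_\tau\ge0$. We have shown that, for some $\lambda_\tau>0$,
$$\psi_\tau\le\varepsilon\ \text{ on }(0,1),\qquad\psi_\tau(x)=\varepsilon+\lambda_\tau(x-1)^{\alpha_\tau}\ \text{ for }x>1.$$
Apply (12) at two continuity points $x>1$ where $\psi>0$. It follows that $\lambda_\tau\to\lambda\in(0,\infty)$ and $\alpha_\tau\to\alpha\in[0,\infty)$. Hence $\psi(x)=\lambda(x-1)_+^\alpha$. Finiteness of (4) forces $\alpha\le\inf A$, and the Beta integral gives $M(a)=\lambda C(1/a;1+\alpha)^a$. ∎

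### A.4. Proof of Theorem 3

Write $\tau=\tau_n$, $k=n\varepsilon$ and $r=R_\tau(F)$. Choose points $b<a_1<a/2<a<a_2<b'$ of $A$. By (3), $\overline F(r)\sim\varepsilon/M(a)$ and $rx_\tau\to\infty$. Fix $z\in\mathbb R$, and let $h=z/\sqrt k$ and $r_n=re^h$.

*Step 1: the drift.* The function $G_\tau$ is continuous by dominated convergence, so (10) gives $G_\tau(r)=\varepsilon$. By (11), $\widetilde G_\tau(r)\sim\varepsilon$.

Since $xf(x)$ is bounded, the contribution of $[0,x_\tau]$ to $G_\tau(r_n)-G_\tau(r)$ is at most $K|h|\mu_\tau([0,x_\tau])=o(\varepsilon/\sqrt k)$ in absolute value. By $\mathcal H(\gamma)$, we have $\overline F(r_nx)/\overline F(rx)=e^{-h(a+o(1))}$ uniformly in $x>x_\tau$. Hence
$$\sqrt k\,\big(\varepsilon-G_\tau(r_n)\big)/\varepsilon\to az.\tag{14}$$

*Step 2: the moments.* By (11), $\widetilde\psi_\tau(x)\le K\min(x^{a_1},x^{a_2})$. Also $rf(rx)/\overline F(r)\to ax^{-a-1}$. For each $\eta>0$, Potter's bounds show that this ratio is eventually at most $Kx^{-a-1}\max(x^\eta,x^{-\eta})$ on $x>x_\tau/2$. By (12) and dominated convergence,
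$$\frac1\varepsilon\,\mathbb E\,\widetilde\psi_\tau(X/r)^j\to\frac a{M(a)}\int_0^\infty\frac{\psi(x)^j}{x^{a+1}}\,dx<\infty\qquad\text{for real }1\le j<a/a_1.\tag{15}$$
Note that $a/a_1>2$. By monotonicity, $\widetilde\psi_\tau(xe^{-h})\to\psi(x)$ at continuity points of $\psi$. The same domination then gives
$$\mathbb E\big[\widetilde\psi_\tau(X/r_n)-\widetilde\psi_\tau(X/r)\big]^2=o(\varepsilon).\tag{16}$$

*Step 3: the fluctuations.* Correlations at lag $j$ are bounded by $2\sqrt{\phi(j)}$ (see [6]). Thus $\operatorname{Var}\sum_{i\le n}g(X_i)\le Kn\operatorname{Var}g(X)$ for every square-integrable $g$. Let
$$Y_i=\widetilde\psi_\tau(X_i/r),\qquad\widehat G=\frac1n\sum_{i\le n}\psi_\tau(X_i/r_n).$$
From (16) and $\sup|\psi_\tau-\widetilde\psi_\tau|=o(\varepsilon)$, we obtain
$$\sqrt k\,\frac{\widehat G-G_\tau(r_n)}\varepsilon=Z_n+o_{\mathbb P}(1),\qquad Z_n=\frac1{\sqrt k}\sum_{i\le n}(Y_i-\mathbb EY_i).$$
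Set $\sigma_n^2=\operatorname{Var}(\sum_{i\le n}Y_i)/(n\operatorname{Var}Y_1)$. This sequence is bounded and does not depend on $z$. It is at least 1, because non-decreasing functions of positive quadrant dependent variables are non-negatively correlated.

By (15), $\operatorname{Var}Z_n\sim\sigma_n^2V(\gamma)$, with $V$ given by the first formula in (6). For $2<j<a/a_1$, (15) also gives $nk^{-j/2}\mathbb EY_1^j\to0$, so the Lindeberg condition holds. For uniformly $\phi$-mixing triangular arrays, the Lindeberg condition implies the central limit theorem (Utev [18]). Hence $Z_n/\sigma_n\xrightarrow{d}\mathcal N(0,V(\gamma))$.

*Step 4: inversion.* It suffices to work along subsequences on which $\sigma_n\to\sigma$. Let $T_n=\sqrt k\log(R_\tau(F_n)/r)$. On the event $F_n\in\mathcal F$, (10) applied to $F_n$ gives
$$\{\widehat G<\varepsilon\}\subset\{T_n\le z\},\qquad\{T_n<z\}\subset\{\widehat G\le\varepsilon\}.$$
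By (14) and Step 3, both events involving $\widehat G$ have limiting probability $\Phi\big(az/(\sigma\sqrt{V(\gamma)})\big)$, where $\Phi$ is the standard Gaussian distribution function. As $z$ is arbitrary, $T_n\xrightarrow{d}\mathcal N(0,\sigma^2\gamma^2V(\gamma))$. The delta method gives the stated convergence.

Finally, $y\mapsto\psi(e^y)e^{-ay/2}$ is integrable and square-integrable. By Fubini's theorem, its Fourier transform is $M(a/2+i\omega)/(a/2+i\omega)$. Plancherel's identity gives the second formula in (6). ∎

### A.5. Proof of Corollary 1

The functions of the form (4) are closed under positive multiples, products and convergent sums. They are therefore closed under exponentiation. They include the positive constants and the functions $a^{-j}$, $j\ge1$.

(i) Let $d\ge0$ be the drift of $-\log S$ and $\Pi$ its Lévy measure on $(0,\infty)$. Then
$$\log M(a)=d+a\int(e^{y/a}-1)\,\Pi(dy)=d+\sum_{j\ge1}\frac{a^{1-j}}{j!}\int y^j\,\Pi(dy),$$
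so (4) holds.

(ii) By (7), $\log M(a)$ is a constant plus $\int_0^\kappa[\log(a-u)-\Psi(a-u)]\,du$. This integral is of the form (4), because
$$\log x-\Psi(x)=\int_0^\infty e^{-xt}\Big(\frac1{1-e^{-t}}-\frac1t\Big)dt$$
and the integrand is positive.

(iii) The function $c(a)=\mathbb ES^{-1/a}$ is holomorphic on the half-plane $H=\{\operatorname{Re}a>1/\gamma_0\}$ and positive at its real points. Suppose that $c(a)^a$ coincides on an interval with a Mellin transform $L$ as in (4).

By Landau's theorem ([21], Chapter II), a finite endpoint of the interval of convergence of such a transform is a singularity of it. Since $c(a)^a$ is real-analytic on $(1/\gamma_0,\infty)$, the transform $L$ converges and is holomorphic on all of $H$. Differentiating $\log L=a\log c$ twice and continuing analytically gives
$$(L'/L)'=2c'/c+a\,(c'/c)'\qquad\text{on }H.$$
Let $a^*\in H$ be a zero of $c$ of order $m$. It is not real. The coefficient of $(a-a^*)^{-2}$ is $-ma^*$ on the right-hand side and an integer on the left-hand side. This is a contradiction, and Theorem 1 concludes the proof. ∎

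### A.6. Proof of Theorem 4

(i) Put $s=x^{-a}/M(a)$ and $h(s)=\psi(x)\ge0$. Use (6), the identity $M(a)=a\int\psi(x)x^{-a-1}dx$, and its derivative in $a$. They give
$$\int_0^\infty h=1,\qquad V(\gamma)=\int_0^\infty h^2,$$
$$\frac{C'(\gamma)}{C(\gamma)}=\log M(a)-\frac{aM'(a)}{M(a)}=-1-\int_0^\infty h(s)\log s\,ds.$$
Thus $W(\gamma)=\big(\int h^2\big)\exp\big(1+\int h(s)\log s\,ds\big)$. This is unchanged when $h$ is replaced by $th(t\,\cdot)$, so we may assume that $\int h(s)\log s\,ds=-2$.

Let $h_0(s)=\log_+(1/s)$, for which $\int h_0=1$ and $\int h_0^2=2$. By the Cauchy–Schwarz inequality,
$$2=\int h(s)\log(1/s)\,ds\le\int hh_0\le\Big(2\int h^2\Big)^{1/2}.$$
Hence $W(\gamma)\ge2/e$, with equality exactly when $h=h_0$ almost everywhere. Undoing the changes of variable gives the stated profiles.

The equation $\mathbb E\log_+(X/r)=\varepsilon$ has a unique positive root, because its left-hand side is continuous and decreases from $\infty$ to 0, strictly while it is positive. The last part of Section A.2 applies with $\mu_\tau(dx)=\mathbb 1_{\{x>1\}}dx/x$. It shows that this root is elicitable and admissible, with profile $\log_+$ and $I=(0,\infty)$.

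(ii) By Theorem 2, it suffices to minimize (8) over $\alpha\in[0,a/2)$. Each such $\alpha$ is realized by an $L^p$-quantile, with $I=(0,1/\alpha)$. Let $L(\alpha)$ be the logarithm of (8). The equation $L'(\alpha)=0$ is (9), and
$$L''(\alpha)=\big[4\Psi'(2\alpha+1)-2\Psi'(\alpha+1)\big]+\sum_{j\ge0}\Big[\frac4{(a+j-2\alpha)^2}-\frac2{(a+j-\alpha)^2}-\frac{2a}{(a+j-\alpha)^3}\Big].$$
By the duplication formula, the first bracket equals $\Psi'(\alpha+\frac12)-\Psi'(\alpha+1)>0$. With $u=\alpha/(a+j)<1/2$, the $j$th summand multiplied by $(a+j)^2$ is at least
$$4(1-2u)^{-2}-2(1-u)^{-2}-2(1-u)^{-3}.$$
This is non-negative, since $1-2u\le(1-u)^2$. So $L$ is strictly convex.

We have $L'(0)=-a\Psi'(a)<0$, and $L(\alpha)\to\infty$ as $\alpha\uparrow a/2$. The minimizer is thus unique and interior. If $a\le2$, it is smaller than 1. If $a>2$, the inequality $\Psi'(a-1)<1/(a-2)$ gives
$$L'(1)=\frac a{a-2}-a\Psi'(a-1)>0,$$
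with the same conclusion.

(iii) By the product formula for $\Gamma$ and the series for $\Psi$, we have $L=T_1+T_2-T_3$, where
$$T_1=-\sum_{j\ge1}\log\Big(1-\frac{\alpha^2}{(j+\alpha)^2}\Big),\qquad T_2=-\sum_{j\ge0}\log\Big(1-\frac{\alpha^2}{(a+j-\alpha)^2}\Big),$$
$$T_3=\sum_{j\ge0}\frac{a\alpha}{(a+j)(a+j-\alpha)}.$$
We use the inequality $-\log(1-\alpha^2/x^2)\le\alpha^2/(x^2-\alpha^2)$.

First let $a\ge2$ and $\alpha=1/2$. Then $T_1=\log(4/\pi)$, and telescoping gives $T_2\le1/(4a-4)$. Since $x(x-\frac12)\le(x-\frac23)(x+\frac13)$ for $x\ge4/3$, telescoping also gives
$$T_3\ge\frac a{2(a-2/3)}=\frac12+\frac1{3a-2}\ge\frac12+\frac1{4a-4}.$$
Hence $L\le\log(4/\pi)-1/2$.

Now let $a\le2$ and $\alpha=a/4$. The terms with $j=0$ contribute $\log(9/8)-1/3$. The other terms contribute at most
$$2\alpha^2\sum_{j\ge1}\frac1{j+a}\Big(\frac1j-\frac2{j+3\alpha}\Big)\le2\alpha^2\sum_{j\ge1}\frac{d_j}{j+a},\qquad d_j=\frac1j-\frac2{j+3/2}.$$
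We have $d_j<0$ for $j\ge2$, and $j+a\le j(1+a)$ with equality at $j=1$. Therefore
$$(1+a)\sum_{j\ge1}\frac{d_j}{j+a}\le\sum_{j\ge1}\frac{d_j}j=\frac{\pi^2}6-\frac{32}9+\frac83\log2<0.$$
This proves the second bound. ∎

### A.7. Proof of Proposition 1

Put $y_0=s-1\ge0$ and $m=e^{y_0}$. For $y\ge0$, define
$$\beta(y)=\int_0^y\min(e^u,m)\,du.$$
This function is convex and is affine beyond $y_0$. Hence $\beta(y)\ge my+c_0$, where $c_0=m(1-y_0)-1$.

For small $|\theta|$, let $Y_\theta\ge0$ have survival function $\exp(-y+\theta\beta(y))$, and let $F_\theta\in\mathcal F$ be the distribution of $e^{\gamma Y_\theta}$. Then $F_0=P_\gamma$. The density $(1-\theta\beta')e^{-y+\theta\beta}$ of $Y_\theta$ is positive and smooth in $\theta$, with finite and continuous Fisher information. The path is thus differentiable in quadratic mean ([19], Lemma 7.6). Its score at 0 is $\beta-\beta'=m(y-y_0)_+-1$, so its information is $J=2m-1$.

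For $\theta\ge0$, the lower bound on $\beta$ shows that $Y_\theta$ stochastically dominates $(Y_0+\theta c_0)/(1-\theta m)$. By monotonicity and homogeneity, as $\theta\downarrow0$,
$$\log\frac{R(F_\theta)}{R(P_\gamma)}\ge\frac{\gamma\theta c_0}{1-\theta m}+\log\frac{R(P_{\gamma/(1-\theta m)})}{R(P_\gamma)}=\gamma\theta(c_0+ms)+o(\theta)=\gamma J\theta+o(\theta).$$

The value $\sigma=0$ is impossible, since $\widehat R_n$ would then separate the contiguous hypotheses $\theta=0$ and $\theta=n^{-1/2}$. For $\sigma>0$, the test that rejects when $\widehat R_n>R(P_\gamma)$ has asymptotic level $1/2$ and asymptotic power at least $\Phi(\gamma J/\sigma)$. By local asymptotic normality and the Neyman–Pearson lemma, this power is at most $\Phi(\sqrt J)$ ([19], Chapter 15). Hence $\sigma^2\ge\gamma^2J$. ∎
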